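# Deterministic Short Recurrences That Attain the Ideal and Pseudospectral GMRES Rates up to an Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate Krylov subspace methods of Weiss combine three-term recurrences with a minimization property, but in step-dependent norms that are not controlled. We show how to choose such norms so that the minimization bounds the Euclidean residual. The resulting restarted methods are deterministic, store a bounded number of vectors and do not use the transpose. They require only crude bounds on the extreme singular values of the matrix.

The first method meets the ideal GMRES(m) bound, up to a factor 1+η and down to a prescribed floor, in all but a bounded number of cycles. The second attains, up to a factor 1+η, the rate given by the Green function of a relative pseudospectrum that does not surround the origin. This set is not known in advance and may be nonconvex or disconnected. In both cases the additional cost is independent of the dimension and of the final accuracy. The results assume exact arithmetic and do not count scalar work.

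**Key words.** conjugate gradients, convergence, Krylov methods, short recurrences, pseudospectra.

**AMS subject classifications.** 65F10, 65F50, 30E10.

## 1. Introduction

Consider the system

$$Ax=b \tag{1.1}$$

with a nonsingular matrix $A\in\mathbb R^{n\times n}$. A fixed right-hand preconditioner is absorbed into $A$, and the residual of $x$ is $r=Ax-b$.

We write $\|\cdot\|$ for the Euclidean norm, $\|y\|_Z^2=y^TZy$, $s_{\min}$ for the smallest singular value, and $\mathcal K_k(A,y)=\operatorname{span}(y,\dots,A^ky)$. The real polynomials of degree at most $m$ form $\mathcal P_m$, and those with $\Pi(0)=1$ form $\mathcal R_m$. For a compact set $S\subset\mathbb C\setminus\{0\}$, $g(S)$ is the value at $0$ of its Green function with pole at infinity. It decreases when $S$ grows and vanishes if $S$ surrounds $0$. The letters $C,c$ and the $O$-symbols involve absolute constants only.

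By the theorem of Faber and Manteuffel [4], minimization in a fixed norm admits short recurrences only for special matrices. Weiss [16] therefore let the norm depend on the step. His conjugate Krylov subspace (CKS) methods are defined by

$$x_k\in x_0+\mathcal K_{k-1}(A,r_0),\qquad r_k^TZ_kr_j=0\quad(j<k). \tag{1.2}$$

His main result [16, Theorems 4 and 6] has two parts. First, if $Z_kA^{-1}$ is positive real, then

$$\|r_k\|_{Z_kA^{-1}}\le\sqrt{1+\rho^2/\mu^2}\;\min_{\Pi\in\mathcal R_k}\|\Pi(A)r_0\|_{Z_kA^{-1}}. \tag{1.3}$$

Here $\rho$ is the spectral radius of the skew-symmetric part of $Z_kA^{-1}$, and $\mu$ is the least eigenvalue of its symmetric part. Second, the conditions

$$Z_k^Tr_{k-1}=Z_{k-1}^Tr_{k-1},\quad Z_k^Tr_{k-2}=Z_{k-1}^Tr_{k-2},\quad Z_k^TAr_{k-1}=A^TZ_{k-1}^Tr_{k-1} \tag{1.4}$$

give the three-term recurrence

$$\begin{aligned}r_k&=\phi_k(Ar_{k-1}+\alpha_{1,k}r_{k-1}+\alpha_{2,k}r_{k-2}),\\ x_k&=\phi_k(r_{k-1}+\alpha_{1,k}x_{k-1}+\alpha_{2,k}x_{k-2}),\end{aligned}\qquad \phi_k=\frac1{\alpha_{1,k}+\alpha_{2,k}}. \tag{1.5}$$

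No convergence rate follows, because the norm in (1.3) is not related to the Euclidean norm. Weiss left the choice of $Z_k$ open and asked for convergence close to that of GMRES.

There is little room for this within (1.4). Suppose that (1.4) holds from the first step on, and write $r_k=\Pi_k(A)r_0$. Then $w_k=Z_k^Tr_k$ obeys the first line of (1.5) with $A^T$ in place of $A$, so $w_k=\Pi_k(A^T)w_0$. Now (1.2) says that $r_k\perp\mathcal K_{k-1}(A^T,w_0)$. This is the biconjugate gradient method, however the remaining freedom in $Z_k$ is used. A related variable metric view is developed in [1].

Three standard a priori bounds for GMRES serve as our targets.

- A cycle of $m$ steps reduces the residual at least by the ideal GMRES factor [6]
$$\psi_m=\min_{\Pi\in\mathcal R_m}\|\Pi(A)\|.$$
- The factor $\psi_m$ is bounded through polynomial approximation on pseudospectra [11]. We use the relative pseudospectrum
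$$\Sigma_\delta=\{z\in\mathbb C:\ s_{\min}(A-zI)\le\delta|z|\}.$$
- If the numerical range $W(A)$ excludes $0$, then $\psi_m\le3e^{-mg(W(A))}$ [2].

Green functions also govern the lower bounds for transpose-free algorithms [3].

If a suitable polynomial or spectral region is known, such rates are easily obtained with few vectors. The difficulty is to find it. Adaptive and hybrid methods estimate a region [10, 14, 15] or reuse data from GMRES cycles [8, 11]. They are the closest predecessors of our methods, but we know no bound on their total cost of adaptation for general nonnormal matrices. Sketched GMRES [12], run in two passes as in [7], nearly minimizes the residual with few long vectors. It is randomized, however, and takes of the order of $k$ linear measurements of each of $k$ Krylov vectors.

We keep the recurrence (1.5) and replace (1.4) by a rule that tests the current norm and corrects it when the test fails. At the end of each cycle the minimization in (1.3) is exact. Throughout, we assume that $A$ has been scaled so that

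$$\|A^{-1}\|\le1,\qquad\|A\|\le\kappa \tag{1.6}$$

with a known $\kappa$. The bounds may be crude, since only $\log\kappa$ enters. We prove the following.

1. Apart from $O(\eta^{-2}m(m\log3\kappa+\log\frac1\gamma))$ discarded cycles, every cycle of length $m$ reduces the residual by the factor $(1+\eta)\max\{\psi_m,\gamma\}$, where $\gamma>0$ is prescribed (Theorem 3).
2. If $g=g(\Sigma_\delta)>0$, the relative residual $\tau$ is reached with $\frac{1+\eta}{g}\log\frac1\tau$ matrix-vector multiplications plus an overhead. The overhead is $(1+1/g)\eta^{-1}\delta^{-6}$ times a polylogarithmic factor (Theorem 8).
3. For positive real $A$, a bound of this form holds with $g=\min\{1,g(W(A))\}$. For $g<1$ its leading term is optimal in the worst case, up to the factor $1+\eta$, even in comparison with full GMRES (Corollary 10).

To our knowledge these are the first such guarantees for deterministic methods that store a bounded number of vectors and are not given a spectral region. They compare with the a priori bounds for GMRES, not with its residual for the particular $r_0$.

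Arithmetic is exact. Computations with scalars, such as small least squares problems and polynomial zeros, do not involve $n$ and are not counted. A *product* is a multiplication of a vector by $A$. Each product is accompanied by $O(1)$ vector operations, and every procedure below stores $O(1)$ vectors.

## 2. Short Recurrences with Tested Norms

We describe the norm as a quadratic form on polynomials, so that it can be carried across restarts.

**DEFINITION 1.** *Let $Q$ be a positive definite quadratic form on $\mathcal P_m$, let $K\ge1$, and let $x$ have the residual $r\ne0$. A cycle of length $m$ determines the minimizer $\Pi$ of $Q$ on $\mathcal R_m$ and the approximation $x'$ with residual $r'=\Pi(A)r$. If*

$$\|r'\|\le K\sqrt{Q(\Pi)}\,\|r\|, \tag{2.1}$$

*the cycle is accepted, and $x',r'$ replace $x,r$. Otherwise it is rejected: $x,r$ are kept and $Q$ is updated.*

**LEMMA 2.** *A cycle can be carried out by at most $m$ real steps of the form (1.5), without breakdown. If $r,\dots,A^mr$ are linearly independent, there is a symmetric positive definite $Z$ with $\|p(A)r\|_Z^2=Q(p)\|r\|^2$ on $\mathcal P_m$, and*

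$$\|r'\|_Z=\min_{p\in\mathcal R_m}\|p(A)r\|_Z,\qquad r'^TZAy=0\quad\text{for }y\in\mathcal K_{m-1}(A,r).$$

*Proof.* Factor $\Pi$ over the reals. A real zero $\theta$ is produced by one step with $(\alpha_1,\alpha_2)=(-\theta,0)$. A pair $\theta,\bar\theta$ is produced by a step with $(-|\theta|,0)$, followed by a step with $(|\theta|-2\operatorname{Re}\theta,\ 2\operatorname{Re}\theta-2|\theta|)$. In each step $|\alpha_1+\alpha_2|=|\theta|\neq0$.

For the second claim, transport $Q$ to $\mathcal K_m(A,r)$ by the isomorphism $p\mapsto p(A)r/\|r\|$, and extend it to a positive definite form on $\mathbb R^n$. The orthogonality relations are the normal equations. □

Thus the end of a cycle satisfies (1.2) with $Z_m=ZA$, and (1.3) with constant one. The test (2.1) adds the missing inequality $\|r'\|\le K\|r'\|_Z$. It remains to keep $Q$ small and to bound the number of rejections.

## 3. Rank-One Updates

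**Algorithm I.** *Choose $m\ge1$, $0<\eta\le\frac12$ and $0<\gamma\le1$. Start with $Q_0(\sum p_jz^j)=\gamma^29^{-m}\sum p_j^2$, and run cycles of length $m$ with $K=1+\eta$. After a rejection set*

$$\ell(p)=\frac{r'^Tp(A)r}{\|r'\|\,\|r\|},\qquad Q\leftarrow\frac{Q+t\ell^2}{1+t},\qquad t=\frac{\eta}{m(1+\eta)^2}.$$

The values $\ell(z^j)$ are obtained by generating $Ar,\dots,A^mr$ one after another. A rejected cycle therefore costs at most $2m$ products. The determinant argument below is modelled on ellipsoidal rounding [9]. Learning a preconditioner from the iterates is also the theme of [5].

**THEOREM 3.** *Under (1.6), every accepted cycle of Algorithm I satisfies*

$$\|r'\|\le(1+\eta)\max\{\psi_m,\gamma\}\,\|r\|.$$

*In the entire run, at most $18\eta^{-2}m\,(m\log3\kappa+\log\frac1\gamma)$ cycles are rejected.*

*Proof.* Let $\Pi_*$ attain $\psi_m$. For $0<|\theta|<\frac12$ we have $\|(I-A/\theta)^{-1}\|\le|\theta|/(1-|\theta|)\le1$. Hence all such zeros can be removed from $\Pi_*$. The moduli of its coefficients then sum to at most $3^m$, so $Q_0(\Pi_*)\le\gamma^2$.

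The form $Q$ is always a convex combination of $Q_0$ and of forms $\ell^2$ with $|\ell(p)|\le\|p(A)\|$. Therefore $Q(\Pi)\le Q(\Pi_*)\le\max\{\psi_m,\gamma\}^2$. This proves the first claim.

Let $B$ be the Gram matrix of $Q$ on $z,\dots,z^m$. Put $v=Q(\Pi)$, $\beta=m/\eta$ and

$$V=\log\det B+\beta\log v .$$

At a rejection let $a=(\ell(z^j))_{j=1}^m$ and $u=1+ta^TB^{-1}a\ge1$. Since $Q(\Pi+\sum_{j\ge1}y_jz^j)=v+y^TBy$, the updated quantities are

$$\det B'=\frac{u\det B}{(1+t)^m},\qquad v'=\frac{v+t\ell(\Pi)^2/u}{1+t}.$$

Rejection means $\ell(\Pi)^2>(1+\eta)^2v$, that is, $t\ell(\Pi)^2>v/\beta$. Hence

$$V'-V\ge\log u+\beta\log\Big(1+\frac1{\beta u}\Big)-(m+\beta)t .$$

The right-hand side increases with $u\ge1$, and $(m+\beta)t=1/(1+\eta)$. Thus

$$V'-V\ge1-\frac1{2\beta}-\frac1{1+\eta}\ge\frac\eta6 .$$

Initially $V=-2(m+\beta)\log(3^m/\gamma)$. At all times $v\le Q(1)\le1$ and $Q(z^j)\le\kappa^{2j}$, so Hadamard's inequality gives $V\le m(m+1)\log\kappa$. Divide the range of $V$ by $\eta/6$, and use $m+1\le m/\eta$ and $2(m+\beta)\le3m/\eta$. □

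The total cost of the rejections is cubic in $m$. Next we obtain a number of rejections that does not depend on $m$.

## 4. Locating the Pseudospectrum

This section shows that a badly failed test yields a new point of the pseudospectrum, at a cost nearly linear in $m$.

Fix $0<\delta\le\frac12$, and put $\Sigma=\Sigma_\delta$, $\varepsilon=\delta/25$ and $\Lambda=\log4\kappa$. Call $\theta$ *certified* if $s_{\min}(A-\theta I)\le\varepsilon|\theta|$. Write $D(\theta,a)=\{z:|z-\theta|\le a|\theta|\}$. Then

$$\Sigma\subset\{\tfrac12\le|z|\le2\kappa\},\qquad D(\theta,16\varepsilon)\subset\Sigma\ \text{ for certified }\theta. \tag{4.1}$$

The first inclusion follows from (1.6), and the second from $17\varepsilon/(1-16\varepsilon)\le\delta$.

Given $m$, let $J\ge1$ and then $L\ge J$ be the least integers with

$$2^J\ge64\kappa(m+J)/\varepsilon,\qquad 700L^2(J/L)^{J/2}\le\varepsilon^J. \tag{4.2}$$

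Then $6\le J\le C\log(\kappa m/\delta)$. Since $\varepsilon^{-4}\le16^J$, the second condition holds once $(\varepsilon^2L/J)^{J/2-2}\ge700J^216^J$. Hence $L\le CJ/\varepsilon^2$. We set

$$K_m=\exp\big(C_0\,\delta^{-4}\log^4(\kappa m/\delta)\big), \tag{4.3}$$

where $C_0$ is a sufficiently large absolute constant. In particular,

$$K_m\ge6L\,\kappa^{L^2\Lambda}(8\kappa/\varepsilon)^J. \tag{4.4}$$

The first lemma filters any vector into an approximate eigenvector of order $J$. It gives no control over the location of the approximate eigenvalue.

**LEMMA 4.** *Given $v\ne0$, one can find with $O(L^2\Lambda)$ products and norms a point $\sigma$ and a complex polynomial $F$ of degree at most $L^2\Lambda$ such that $y=F(A)v$ satisfies*

$$\|(A-\sigma I)^Jy\|\le(\varepsilon|\sigma|)^J\|y\|,\qquad\|y\|\ge\frac{\|v\|}{3L},\qquad\|F(A)\|\le\kappa^{L^2\Lambda}.$$

*In particular, $\sigma$ is certified.*

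*Proof.* Put $a_j=\|A^jv\|$, so that $a_j\le a_{j+1}\le\kappa a_j$. Let $k$ maximize $\log a_j-(j-L)^2/L^2$ over $j\ge0$. Comparison with $j=L$ shows that $L\le k\le L+L^2\log\kappa$. Put $R=\exp(2(k-L)/L^2)\in[1,\kappa^2]$. Maximality gives

$$a_{k+j}\le a_kR^je^{j^2/L^2}\le e^4a_kR^j\qquad(-L\le j\le2L). \tag{4.5}$$

For $|\sigma|=R$ define

$$w(\zeta)=\zeta^{-L}\Big(\frac{1+\zeta}2\Big)^{2L},\qquad F_\sigma(z)=z^kw(z/\sigma).$$

The coefficients of $w$ are nonnegative and sum to one. The constant coefficient is the largest, so it is at least $1/(3L)$. Thus $F_\sigma$ is a polynomial of degree $k+L\le L^2\Lambda$, and $\|F_\sigma(A)\|\le\kappa^{k+L}$.

The mean of $F_\sigma(A)v$ over the $L+1$ solutions of $\sigma^{L+1}=R^{L+1}$ is $A^kv$ times the constant coefficient of $w$. Trying these points in turn costs $O(L^2)$ products once $A^{k-L}v$ is available. It yields a $\sigma$ with $\|y\|\ge a_k/(3L)\ge\|v\|/(3L)$.

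On the unit circle, with $2s=|1-\zeta|$,

$$|(1-\zeta)^Jw(\zeta)|=(2s)^J(1-s^2)^L\le(2s)^Je^{-Ls^2}\le(J/L)^{J/2}.$$

The same bound holds for each coefficient of $(1-\zeta)^Jw(\zeta)$. There are at most $4L$ of them, with indices in $[-L,2L]$. By (4.5) and (4.2),

$$\|(I-A/\sigma)^Jy\|\le4Le^4(J/L)^{J/2}a_k\le12e^4L^2(J/L)^{J/2}\|y\|\le\varepsilon^J\|y\|.$$

Finally, $s_{\min}(A-\sigma I)^J\le s_{\min}((A-\sigma I)^J)$, so $\sigma$ is certified. □

The second lemma rests on a partial fraction decomposition of the kind used in Pearcy's proof of the power inequality [13]. Inspecting all $d$ terms would cost about $d^2$ products. Bisection avoids this.

**LEMMA 5.** *Let the complex polynomial $H$ of degree $d$ have simple zeros $\sigma_1,\dots,\sigma_d$. Let $p$ have degree less than $d$, with $a_j=p(\sigma_j)/H'(\sigma_j)\ne0$ for all $j$, and let $p(A)u\neq0$. With $O(d)$ products and $O(\log d)$ norms one can find $j$ such that*

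$$s_{\min}(A-\sigma_jI)\le\frac{\|H(A)u\|}{\|p(A)u\|}\sum_{i=1}^d|a_i| .$$

*Proof.* Let $H_j(z)=H(z)/(z-\sigma_j)$ and $y_j=H_j(A)u$. Lagrange interpolation gives $p(A)u=\sum a_jy_j$, and $(A-\sigma_jI)y_j=H(A)u$. For a set $S$ of indices put

$$f(S)=\Big\|\sum_{j\in S}a_jy_j\Big\|\Big/\sum_{j\in S}|a_j| .$$

If $S$ is split into two halves, one of them has a value of $f$ at least $f(S)$, by the triangle inequality. Starting from all indices and halving repeatedly, we arrive at $j$ with $\|y_j\|\ge\|p(A)u\|/\sum|a_i|$. This is the asserted bound.

During the search keep the vector $u_S=\prod_{j\notin S}(A-\sigma_jI)u$. The sum belonging to either half of $S$ is a polynomial in $A$ of degree less than $|S|$ applied to $u_S$. Horner's rule evaluates it, and updates $u_S$, with $O(|S|)$ products. The sizes $|S|$ sum to $O(d)$. □

We combine the two lemmas. If Lemma 4 returns a point that is already known, its high order makes Lemma 5 produce a new one.

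**LEMMA 6.** *Let $\Theta\ne\emptyset$ be a finite set of certified points, and let $E=\bigcup_{\theta\in\Theta}D(\theta,4\varepsilon)$. Suppose that $\Pi\in\mathcal R_m$ and $r$ satisfy*

$$\|\Pi(A)r\|>\tfrac12K_m\max_E|\Pi|\;\|r\|. \tag{4.6}$$

*Then a certified point outside $\bigcup_{\theta\in\Theta}D(\theta,\varepsilon)$ can be found with $O(m+L^2\Lambda)$ products and $O(L^2\Lambda)$ norms.*

*Proof.* Apply Lemma 4 to $v=\Pi(A)r$, obtaining $\sigma$, $F$ and $y$. If $\sigma$ lies in no disc $D(\theta,\varepsilon)$, we are done. Otherwise $D(\sigma,2\varepsilon)\subset E$. In that case put

$$u=F(A)r,\qquad\xi(z)=\frac{z-\sigma}{2\varepsilon|\sigma|},\qquad T=\Pi\,\xi^J,\qquad\varrho=2^{-J}\frac{\|y\|}{\|u\|}.$$

Then $\Pi(A)u=y\ne0$, $d=\deg T\le m+J$, and

$$\|T(A)u\|\le2^{-J}\|y\|=\varrho\|u\|. \tag{4.7}$$

By Lemma 4, (4.6) and (4.4), we have $\varrho>(4\kappa/\varepsilon)^J\max_E|\Pi|$. By (4.1), $|\xi|\le4\kappa/\varepsilon$ on $E$. Hence the lemniscate $\Gamma=\{|T|=\varrho\}$ misses $E$. In particular, on $\Gamma$,

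$$|\xi|>1,\qquad|\Pi|=\varrho|\xi|^{-J}\le\varrho|\xi|^{-2}.$$

Every line meets $\Gamma$ in at most $2d$ points. By Crofton's formula, the part of $\Gamma$ in a disc of radius $a$ has length at most $2\pi da$. Splitting $\Gamma$ according to $2^i<|\xi|\le2^{i+1}$ gives

$$\frac1{2\pi\varrho}\int_\Gamma|\Pi|\,|dz|\le2\varepsilon|\sigma|\,d\sum_{i\ge0}4^{-i}2^{i+1}=8d\varepsilon|\sigma| .$$

As $\varphi$ runs through $[0,2\pi)$, the zeros $\sigma_j$ of $H=T-\varrho e^{i\varphi}$ trace $\Gamma$ once, with speed $\varrho/|T'|$. They are simple except for finitely many $\varphi$. The left-hand side above is therefore the mean over $\varphi$ of $\sum_j|\Pi(\sigma_j)/H'(\sigma_j)|$. Choose a $\varphi$ with simple zeros for which this sum is at most $8d\varepsilon|\sigma|$. This choice involves scalars only.

By (4.7), $\|H(A)u\|\le2^{1-J}\|y\|$. Lemma 5 with $p=\Pi$ now gives a point $\sigma_j\in\Gamma$ with

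$$s_{\min}(A-\sigma_jI)\le2^{1-J}\cdot8d\varepsilon\cdot2\kappa\le\varepsilon/2 .$$

Since $s_{\min}(A)\ge1$, we have $|\sigma_j|\ge\frac12$, so $\sigma_j$ is certified. It lies outside $E$. The costs are those of Lemmas 4 and 5 and of forming $u$. □

## 5. Disc Updates

The norm is now built from small circles around certified points. Least squares polynomials on estimated contours go back at least to [14]. Here the contours are proved to lie in $\Sigma$.

**Algorithm II.** *Choose $0<\delta\le\frac12$. Let $\Theta$ consist of the point obtained from $r_0$ by Lemma 4 with $m=1$. Run cycles with the threshold $K=K_m$ and the form*

$$Q(p)=\sum_{\theta\in\Theta}\frac1{2\pi}\int_0^{2\pi}\big|p\big(\theta(1+8\varepsilon e^{i\varphi})\big)\big|^2\,d\varphi .$$

*After a rejection, add to $\Theta$ the point supplied by Lemma 6.*

Taylor expansion at $\theta$ and the Cauchy–Schwarz inequality give $\max_E|p|^2\le\frac43Q(p)$. Hence a rejection implies (4.6), and the update is well defined.

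Cut the annulus in (4.1) into cells of side at most $\varepsilon/2$ in $\log|z|$ and $\arg z$. A cell containing $\theta$ lies in $D(\theta,\varepsilon)$, so each cell receives at most one point. Consequently, throughout the run,

$$|\Theta|\le N:=C\delta^{-2}\Lambda. \tag{5.1}$$

**LEMMA 7.** *With $g=g(\Sigma)$, every form $Q$ of Algorithm II satisfies $\min_{\mathcal R_m}\sqrt Q\le K_me^{-gm}$ for all $m\ge1$.*

*Proof.* Let $\nu$ be the equilibrium measure of $\Sigma$. It is carried by $\partial\Sigma$, and the Green function vanishes in the interior of $\Sigma$. Thus, at interior points $z$,

$$\int\log|1-z/t|\,d\nu(t)=-g .$$

Since $A$ is real, every $\theta\in\Theta\cup\bar\Theta$ is certified. By (4.1), $|t-\theta|\ge16\varepsilon|\theta|$ on the support of $\nu$. For $z\in D(\theta,8\varepsilon)$,

$$\log|1-z/t|=\log|1-\theta/t|-\operatorname{Re}\sum_{j\ge1}\frac1j\Big(\frac{z-\theta}{t-\theta}\Big)^j ,$$

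and the terms with $j>J$ contribute at most $2^{-J}\le1/m$ in modulus.

Consider the functions $\log|1-\theta/t|$ and $(t-\theta)^{-j}$ for $1\le j\le J$ and $\theta\in\Theta\cup\bar\Theta$. By Carathéodory's theorem, their integrals are reproduced by a probability measure with $s\le2N(2J+1)+1$ atoms $t_i$ in the support of $\nu$. If $\nu_i$ are its weights, then on all the discs $D(\theta,8\varepsilon)$,

$$\sum_i\nu_i\log|1-z/t_i|\le-g+2/m,\qquad|1-z/t_i|\ge\varepsilon/\kappa .$$

On these discs $q(z)=\prod_i(1-z/t_i)^{\lfloor m\nu_i\rfloor}$ therefore satisfies $|q|\le e^{2-gm}(\kappa/\varepsilon)^s$. The same bound holds for $\frac12\big(q(z)+\overline{q(\bar z)}\big)\in\mathcal R_m$. Finally, $\sqrt N e^2(\kappa/\varepsilon)^s\le K_m$ by (4.3). □

**THEOREM 8.** *Let $A$ satisfy (1.6), and let $0<\delta\le\frac12$.*

*(a) Whatever cycle lengths are used, Algorithm II rejects at most $C\delta^{-2}\log4\kappa$ cycles in the entire run. A rejected cycle of length $m$ costs $O(m+\log K_m)$ products. An accepted cycle satisfies*

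$$\|r'\|\le K_m^2\min_{p\in\mathcal R_m}\max_{z\in\Sigma_\delta}|p(z)|\;\|r\|. \tag{5.2}$$

*(b) Suppose that $g=g(\Sigma_\delta)>0$, and let $0<\eta\le1$. Before each cycle choose the least $m\geq1$ with*

$$K_m\min_{\mathcal R_m}\sqrt Q\le K_m^{-2/\eta}. \tag{5.3}$$

*Put $h=1+1/g$ and $\lambda=\log\frac{\kappa h}{\eta\delta}$. Then for every $r_0$ and $0<\tau<1$, a residual of norm at most $\tau\|r_0\|$ is reached after at most*

$$\frac{1+\eta}{g}\log\frac1\tau+C\,\frac{h\,\lambda^5}{\eta\,\delta^6} \tag{5.4}$$

*products. The only inner products required are $O(\log\frac1\tau+\delta^{-6}\lambda^4)$ norms.*

*Proof.* Part (a) follows from (5.1), Lemma 6, the test (2.1), and $Q(p)\le N\max_\Sigma|p|^2$.

For (b), Lemma 7 shows that (5.3) holds whenever $gm\ge(4/\eta)\log K_m$. By (4.3), this is true for some $m_*\le Ch\eta^{-1}\delta^{-4}\lambda^4$. So every cycle has length $m\le m_*$. Moreover $\log(\kappa m/\delta)\le C\lambda$ and $\log K_m\le Cm_*$.

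An accepted cycle reduces the residual at least by the factor $e^{-R}$, where $e^{-R}$ is the left-hand side of (5.3). By (5.3), $2\log K_m\le\eta R$. By Lemma 7, $R\ge gm-2\log K_m$. Together these give

$$m\le(1+\eta)R/g .$$

Stop when the tolerance is first met. The values $R$ of all accepted cycles but the last then sum to less than $\log\frac1\tau$. These cycles account for the first term of (5.4). The initialization, the last cycle and the rejections cost $O(Nm_*)$ products, which is the second term.

An accepted cycle needs one norm and has $R\ge1$. The initialization and each rejection need $O(L^2\Lambda)=O(\delta^{-4}\lambda^3)$ norms. □

Rule (5.3) uses only the current form $Q$, so $g$ need not be known.

Part (a) also gives a statement without restarts. Fix $m=k$ and stop at the first accepted cycle. After $O(N(k+\log K_k))$ products, this yields $x_k\in x_0+\mathcal K_{k-1}(A,r_0)$ satisfying (5.2), where the minimum extends over all residual polynomials of degree at most $k$.

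## 6. Positive Real Matrices

Since $s_{\min}(A-zI)\ge\operatorname{dist}(z,W(A))$, every set $\Omega\supset W(A)$ satisfies

$$\Sigma_\delta\subset\Omega_\delta:=\{z:\operatorname{dist}(z,\Omega)\le\delta|z|\}.$$

For convex $\Omega$ this enlargement changes the rate only slightly.

**LEMMA 9.** *Let $\Omega$ be compact, convex and not a point, with $0\notin\Omega$ and $g=g(\Omega)\le1$. Then, for $0<\delta\le\frac12$,*

$$g(\Omega_\delta)\ge\big(1-C\sqrt\delta\,\log(e/g)\big)\,g .$$

*Proof.* Let $\Psi$ map $|w|>1$ conformally onto the exterior of $\Omega$, with $\Psi(\infty)=\infty$ and $\Psi(e^g)=0$. Put $\chi(\zeta)=\Psi(e^\zeta)$, where $\zeta=t+i\varphi$, $t>0$ and $|\varphi|\le\pi$.

By convexity, $\chi''/\chi'$ and $\chi'/(\chi-\omega)$, for $\omega\in\Omega$, have positive real parts. At $w=\infty$ they are $1+O(w^{-2})$ and $1+O(w^{-1})$, respectively. The Schwarz lemma gives

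$$|\chi''/\chi'|\le\coth t,\qquad\operatorname{dist}(\chi(\zeta),\Omega)\ge|\chi'(\zeta)|\tanh(t/2).$$

In particular, $|\chi'|$ increases with $t$, while $|\chi'|/\sinh t$ does not increase.

Let $z=\chi(t+i\varphi)$ with $t\le\pi$. Put $T=\max\{t,g,|\varphi|\}\le\pi$ and $a=|\chi'(T+i\varphi)|$. On the polygonal path through $t+i\varphi$, $T+i\varphi$, $T$ and $g$, we have $|\chi'|\le ae^{T\coth T}\le Ca$. Hence

$$|z|\le CaT,\qquad\operatorname{dist}(z,\Omega)\ge a\,\frac{\sinh t}{\sinh T}\tanh\frac t2\ge\frac{at^2}{CT}.$$

For $z\in\Omega_\delta$ this gives $t\le\beta T$ with $\beta=C\sqrt\delta$. We may assume $\beta<1$, since otherwise the claim is trivial. Then

$$t\le\beta\max\{g,|\varphi|\}<\pi . \tag{6.1}$$

The set $\Omega_\delta$ is connected, being the union of $\Omega$ and of discs that meet $\Omega$. As the value $t=\pi$ does not occur on it, (6.1) holds on all of $\Omega_\delta\setminus\Omega$.

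Put $\ell=\log(e/g)$, $\alpha=1-1/\ell$ and $H(z)=\operatorname{Re}(1-e^{-\zeta})^\alpha$. This function is bounded and harmonic outside $\Omega$. From $|1-e^{-\zeta}|\ge|\varphi|/\pi$ and $\cos(\alpha\pi/2)\ge1/\ell$ we obtain $H\ge|\varphi|/(\pi\ell)$. Also $H(0)\le g^\alpha\le eg$.

The function $U=t-\beta(g+\pi\ell H)$ is harmonic outside $\Omega$, negative near $\Omega$, and equal to $\log|z|+O(1)$ at infinity. By (6.1), it is nonpositive on $\Omega_\delta\setminus\Omega$. Thus $\max\{U,0\}$, extended by zero, is subharmonic and vanishes on $\Omega_\delta$. It is therefore bounded by the Green function of $\Omega_\delta$. At the origin this gives $g(\Omega_\delta)\ge(1-10\beta\ell)g$. □

**COROLLARY 10.** *Suppose that the symmetric part of $A$ has all eigenvalues at least $1$ and that $\|A\|\le\kappa$. Let $g=\min\{1,g(W(A))\}$ and $0<\eta\le1$. Algorithm II, with $\delta=c(\eta/\log4\kappa)^2$ and with $\eta/3$ in (5.3), reaches the relative residual $\tau\in(0,1)$ after at most*

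$$\frac1g\Big[(1+\eta)\log\frac1\tau+C\Big(\frac{\log4\kappa}{\eta}\Big)^{18}\Big]$$

*products.*

*Proof.* The hypotheses imply (1.6). The set $W(A)$ lies in the disc $|z-\kappa^2|^2\le\kappa^4-\kappa^2$, so $g\ge1/(2\kappa^2)$. Choose a convex $\Omega\supset W(A)$ with $g(\Omega)=g$. One can take $W(A)$ itself, a sublevel set of its Green function, or a disc if $W(A)$ is a point.

For small $c$, Lemma 9 gives $g(\Sigma_\delta)\ge g/(1+\eta/3)$. Insert this in (5.4), using $h\le C/g$ and $\lambda\le C\Lambda/\eta$. □

The leading term cannot be lowered, by the classical Bernstein–Walsh argument. Let $\Omega\not\ni0$ be compact, convex, symmetric about the real axis and not a point. Let $\omega$ be the harmonic measure of its exterior at $0$. Subharmonicity gives $\int\log|\Pi|\,d\omega\ge-kg(\Omega)$ for $\Pi\in\mathcal R_k$, and hence $\|\Pi\|_{L^2(\omega)}\ge e^{-kg(\Omega)}$.

By Carathéodory's theorem, finitely many atoms in $\Omega$ reproduce this $L^2$ norm on $\mathcal P_k$. Real $2\times2$ blocks then give a normal $A$ with $W(A)\subset\Omega$, and an $r_0$, for which full GMRES has $\|r_k\|\ge e^{-kg(\Omega)}\|r_0\|$.

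## 7. Outlook

The constants and exponents in the overhead terms are large and have not been optimized. The algorithms have not been tested numerically, and the monomial basis and the threshold $K_m$ are unsuitable for floating point arithmetic. Two questions remain. The first is whether the powers of $1/\delta$ in (5.4) can be reduced substantially, which matters for strongly nonnormal matrices. The second is whether the cubic overhead of Algorithm I is necessary.

## 8. Conclusion

Step-dependent norms can be chosen so that minimization, three-term recurrences and a Euclidean convergence bound hold together. It suffices to test the norm once per cycle and to correct it after each failure. Under (1.6) and in exact arithmetic, the number of corrections is bounded independently of the dimension and of the required accuracy. Up to this additive cost, the ideal, pseudospectral and numerical range rates of GMRES are attained, in the forms stated above, deterministically and with a bounded number of vectors.
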